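# The exact order of the worst-case risk of the penalized synthetic control estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized synthetic control estimator matches each treated unit to a convex combination of controls, with a penalty $\eta$ on distant matches. The BLOP matching estimator is its limit $\eta=0$. We determine, up to constants, the worst-case mean squared error for the average treatment effect on the treated over all covariate distributions on a ball of $\mathbb R^k$, $k\ge3$. The result covers every nonrandom $\eta\in[0,1]$ and all numbers $N_0\ge 2$ of controls and $N_1$ of treated units. We assume unconfoundedness, overlap, bounded conditional effects and variances, and a control regression with a bounded Lipschitz gradient. With the best penalty, the worst-case root mean squared error has order $N_1^{-1/2}+N_0^{-\rho_k}$, where

$$\rho_k=\min\Big\{\frac2k,\ \frac{3k+2}{(k+2)^2}\Big\}.$$

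Thus the exponent $2/k$ survives the removal of density assumptions exactly when $k\ge8$. With groups of comparable size, no such penalty gives worst-case risk of order $1/N$. The proof rests on a sharp bound for the number of units that can share one match. We also show that capping the use of each control, at a level set by the overlap constant, removes the loss in dimensions three to seven.

**Keywords:** Matching, synthetic control, distribution-free rates, Stone's lemma, volume product.

**JEL Classification:** C14, C21, C61.

## 1 Introduction

Nearest neighbor matching on $k$ continuous covariates has conditional bias $O_p(N^{-1/k})$ (Abadie & Imbens 2006). Díaz, Rau & Rivera (2015) proposed matching each unit to a convex combination of units instead. Their bi-level optimization problem (BLOP) first minimizes the covariate imbalance and then the distance to the matches. Cominetti, Díaz & Rivera (2014) use squared distances at the second level. They argue that the bias falls to $O_p(N^{-2/k})$, so that the effect on the treated is estimated at the rate $\sqrt{N_1}$ when there are $N_1^r$ controls with $r>\max\{1,k/4\}$. The penalized synthetic control of Abadie & L'Hour (2021) combines the two levels through a penalty $\eta$.

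Cominetti et al. assume a smooth positive density. Under conditions of that kind, nearest neighbor matching also has second-order bias, because its first-order errors cancel across units (Viel, Truquet & Yamane 2025). The appeal of convex matching is that it attacks those errors one unit at a time, and so appears to need nothing from the covariate distribution. This matters when covariates have mass points or lie near lower-dimensional sets. Nearest neighbor methods have a distribution-free theory (Stone 1977, Györfi et al. 2002). This paper provides one for the penalized family.

Our main result, Theorem 4.1, concerns the largest mean squared error $R(\eta)$ over all covariate distributions on the unit ball, under the overlap and outcome conditions of §2.1. For $k\ge3$ and nonrandom $\eta\in[0,1]$,

$$R(\eta)\ \asymp\ \frac1{N_1}+\frac{\eta^{(k+1)/k}}{N_0^{2/k}}+\frac1{N_0^{4/k}}+\min\Big\{1,\frac{\eta^{-k/4}}{N_0}\Big\}^{\min\{1,\,8/(k-2)\}}. \tag{1}$$

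A fixed positive penalty therefore has the nearest neighbor order. The worst-case risk of BLOP does not tend to zero. Between these extremes, the best penalty gives root mean squared error of order $N_1^{-1/2}+N_0^{-\rho_k}$, with the following exponents.

| $k$ | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|
| $\rho_k$ | 11/25 | 7/18 | 17/49 | 5/16 | 23/81 | $2/k$ |

For $k\ge8$, no rule that chooses convex weights from the covariates, separately for each treated unit, has a better order. For $3\le k\le7$ the estimator is held back by its variance, and Theorem 4.2 removes this loss by choosing the weights jointly. Formula (1) also identifies the order of the smallest control pool that gives worst-case risk $O(1/N_1)$. These are uniform statements, and the least favorable distributions depend on $N_0$ and $\eta$.

Cominetti et al. reduce the analysis to two geometric questions: how well a unit is reproduced by a convex combination, and how often a unit is used as a match. We follow that division but use none of their results.[^1] The second question is the harder one. A point is the nearest neighbor of boundedly many others, by Stone's cone argument. In contrast, we show that it can receive a fixed share of the synthetic controls of about $\eta^{-k/4}$ others, and no more.

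Abadie & L'Hour (2021) established the sparsity of the weights and their link with Delaunay triangulations. Abadie & Shang (2026) develop this geometry, and Opocher (2026) proves that Delaunay weights minimize the worst-case bias among exactly balancing convex weights for a given design. Holzmann & Meister (2024) obtain root-$N$ rates with signed weights, and Jin (2026) does so for pair matching with $k\le3$. Both assume densities bounded above and below. We know of no earlier determination of the distribution-free risk of the penalized estimator.

[^1]: Their Theorem 3.1 makes the probability of falling outside the convex hull of the controls exponentially small. This cannot hold as stated. When both groups have the same density, exchangeability shows that the probability is at least $1/(N_0+1)$.

## 2 Preliminaries

### 2.1 Notation and standing assumptions

Units $1,\dots,N_0$ are controls and units $N_0+1,\dots,N$ are treated. We write $n=N_0\ge2$ and $N_1=N-N_0\ge1$. The potential outcomes $Y(0),Y(1)$ have conditional means $\mu_w(x)$ and variances $\sigma_w^2(x)$. The covariate distribution in group $w$ is $P_w$, and the parameter is $\tau=\int(\mu_1-\mu_0)\,dP_1$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^k$, with $k\ge3$ throughout.

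**Assumption 1. Sampling:** *Group sizes are fixed. Units are independent, and identically distributed within each group. Treatment is unconfounded given the covariates.*

**Assumption 2. Overlap:** *$P_0$ and $P_1$ are probability measures on $\mathbb B$ with $P_1\le\kappa P_0$, for a fixed $\kappa>1$.*

**Assumption 3. Outcomes:** *On $\mathbb B$, the gradient of $\mu_0$ is 1-Lipschitz and has norm at most 1. Also $|\mu_1-\mu_0|\le1$ and $\sigma_0^2,\sigma_1^2\le1$.*

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $k$ and $\kappa$. The same holds for the positive constants $c_0,c_1,C$. We write $\|\cdot\|_{L^2}$ for the root mean square of a random variable, and set

$$a=\eta^{\frac{k+1}{2k}}n^{-1/k},\qquad \zeta=\min\{1,\eta^{-k/4}/n\},\qquad \gamma=\min\{1,8/(k-2)\},$$

with $\zeta=1$ when $\eta=0$.

### 2.2 The penalized estimator and the ideas behind the results

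For a point $x$ and weights $\lambda$ in the simplex $\Delta_n$, define the imbalance and the spread by

$$b=\sum_{j\le n}\lambda_j(X_j-x),\qquad v=\sum_{j\le n}\lambda_j\|X_j-x\|^2 .$$

By Taylor's theorem, the unit-level bias $\beta=\sum_j\lambda_j\mu_0(X_j)-\mu_0(x)$ satisfies

$$|\beta|\le\|b\|+v. \tag{2}$$

For $\eta>0$, the penalized weights $\lambda(x)$ solve

$$\min_{\lambda\in\Delta_n}\ \|b\|^2+\eta v. \tag{3}$$

For $\eta=0$ we use BLOP, which minimizes $\|b\|$ first and $v$ second. In both cases all minimizers share the same values $b(x)$ and $v(x)$, by strict convexity in $b$. The minimizing weights are invariant under translations and dilations of the data.

Atoms make a convention on ties necessary. Regard $\lambda$ as a probability on the distinct control locations, listed in lexicographic order, and take the lexicographically largest minimizer. Divide the weight of each location equally among the controls there. This has two consequences.

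- **(T1)** At most $k+2$ locations have positive weight, because the solution is a vertex of a polytope given by nonnegativity and $k+2$ equations.
- **(T2)** Deleting a control leaves the weights on locations unchanged, unless it is the only control at a location of positive weight.

The estimator and its worst-case risk are

$$\widehat\tau_\eta=\frac1{N_1}\sum_{i>n}\xi_i,\qquad \xi_i=Y_i-\sum_{j\le n}\lambda_j(X_i)Y_j,\qquad R(\eta)=\sup\mathbb E(\widehat\tau_\eta-\tau)^2 .$$

The supremum is over all distributions satisfying Assumptions 1–3. More generally, a *separate rule* is any measurable map from $(x,X_1,\dots,X_n)$ to $\Delta_n$, used in the same way.

For $\eta>0$, put $c=x-b/\eta$. The derivative of (3) with respect to $\lambda_j$ is $\eta(\|X_j-c\|^2-\|x-c\|^2)$. Hence *$\lambda$ is optimal if and only if it is supported on the controls nearest to $c$*. Averaging over the support gives, at a solution,

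$$\|X_j-c\|^2-\|x-c\|^2=\|X_j-x\|^2+\frac2\eta\, b\cdot(X_j-x)\ \ge\ v+\frac{2\|b\|^2}{\eta} \tag{4}$$

for every $j$, with equality when $\lambda_j>0$.

A poorly matched point thus lies deep inside a ball free of controls. We bound the bias by counting such points, and the variance by counting such balls through one control. Large penalties fail on small spherical clusters, because the rule will not reach into a neighboring cluster to repair an imbalance. Small penalties fail on nearly conical surfaces, where many units use the apex as a match.

## 3 Results in geometric probability

### 3.1 The probability of a poor convex match

The first lemma adapts the device of moving points along outer normals, used by Dudley (1974) and Bronshtein & Ivanov (1975) to approximate convex bodies.

**Lemma 3.1.** *Let $(x_i)_{i\in I}$ be a finite family in $\mathbb B$, let $d_{il}=x_l-x_i$, and let $t,\varepsilon,r\in(0,1]$.*

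*(a) If there are vectors $w_i$ with $\|w_i\|\le2$ and $w_i\cdot d_{il}\le\|d_{il}\|^2-t$ for all $l\ne i$, then $|I|\lesssim t^{-k/2}$.*

*(b) If there are unit vectors $u_i$ with $u_i\cdot d_{il}\le\|d_{il}\|^2/(2r)-\varepsilon$ for all $l\ne i$, then $|I|\lesssim r^{-(k+1)/2}\varepsilon^{-(k-1)/2}$.*

*Proof.* For any vectors $p,q$,

$$\|(x_i+p)-(x_l+q)\|^2\ge\|d_{il}\|^2-2p\cdot d_{il}-2q\cdot d_{li}.$$

In (a), this shows that the points $x_i+w_i/4\in2\mathbb B$ are $\sqrt t$-separated. Comparing volumes gives the bound.

In (b), take $p=su_i$ and $q=s'u_l$ with $s,s'\in[r/4,r/2]$. The right side is at least $2(s+s')\varepsilon\ge r\varepsilon$. So the segments $x_i+[r/4,r/2]u_i$ have disjoint open neighborhoods of radius $\sqrt{r\varepsilon}/2$. These lie in $2\mathbb B$, and each has volume $\gtrsim r(r\varepsilon)^{(k-1)/2}$. □

Define the following functions of the control sample:

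$$p_t=P_0\{x:\|b(x)\|\ge t\},\qquad q_t=P_0\{x:v(x)\ge t\}.$$

**Proposition 3.1.** *For every $P_0$ on $\mathbb B$ and all $\eta,t\in(0,1]$,*

$$\|p_t\|_{L^2}\lesssim\frac{\eta^{(k+1)/2}t^{-k}+t^{-k/2}}n,\qquad \|q_t\|_{L^2}\lesssim\frac{t^{-k/2}+(\eta t)^{-(k-1)/4}}n .$$

*Proof.* Write $d=X_j-x$. Inequality (4) implies

$$-\frac{2b}\eta\cdot d\le\|d\|^2-v,\qquad -\frac b{\|b\|}\cdot d\le\frac{\eta\|d\|^2}{2\|b\|}-\|b\|-\frac{\eta v}{2\|b\|}, \tag{5}$$

the second when $b\neq0$.

Consider any $n+2$ points. Call $i$ *bad* if, for some $i'\ne i$, matching $x_i$ to the points other than $i,i'$ gives $\|b\|\ge t$. Fix one such $i'$ for each bad $i$. The resulting graph on the bad indices has no more edges than vertices. By Turán's theorem, it has an independent set containing at least a third of them. Within that set, (5) holds for every ordered pair. Lemma 3.1(b), with $r=\min\{1,t/\eta\}$ and $\varepsilon=t$, bounds the number of bad indices by

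$$D=C\big(\eta^{(k+1)/2}t^{-k}+t^{-(k-1)/2}\big).$$

Now take the controls and two further independent draws from $P_0$. The quantity $\mathbb Ep_t^2$ is at most the probability that both extra draws are bad. By exchangeability, this is at most $D^2/n^2$.

For $q_t$, apply the same argument to two events. On $\{v\ge t,\ \|b\|\le\eta\}$, use the first part of (5) and Lemma 3.1(a). On $\{v\ge t,\ \|b\|>\eta\}$, use Lemma 3.1(b) with $r=1$ and $\varepsilon=\sqrt{\eta t}$. This is allowed because $\|b\|+\eta v/(2\|b\|)\ge\sqrt{2\eta v}$. □

### 3.2 The number of units that can share one match

We use Mahler's inequality in the following form. If $Q\subset\mathbb R^m$ is a convex body with $0$ in its interior and $Q^\circ$ is its polar, then $\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)$ is at least a positive constant depending only on $m$ (see Kuperberg 2008).

Volume products were applied to polytope approximation by Arya, da Fonseca & Mount (2012) and Naszódi, Nazarov & Ryabogin (2020). We borrow that idea. What we need is the sharp dependence on $\Lambda$ below, for points of arbitrarily different magnitudes.

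**Theorem 3.1.** *(a) Let $0<t\le1\le\Lambda$. If finitely many pairs $(y_i,u_i)_{i\in I}$ of vectors in $\mathbb R^k$ satisfy*

$$u_i\cdot y_i=1,\qquad u_i\cdot y_l\le1-t\quad(l\ne i),\qquad \|u_i\|\|y_i\|\le\Lambda,$$

*then $|I|\lesssim\Lambda^{k/2}t^{-(k-1)/2}$.*

*(b) For $L\ge1$ and $0<t\le1/8$, there are $\gtrsim L^{k/2}t^{-(k-1)/2}$ pairs with $u_i\cdot y_i=1$, $\|u_i\|\|y_i\|\le8L$ and*

$$1-u_i\cdot y_l\ge2t\,(1+\|y_l\|/\|y_i\|)\qquad(l\ne i). \tag{6}$$

*Proof.* (a) After splitting $I$ into boundedly many classes, we may assume $y_i\cdot y_l\ge\|y_i\|\|y_l\|/2$ for all $i,l$. Replace $u_i$ by

$$\frac{u_i-t\,y_i/(2\|y_i\|^2)}{1-t/2},$$

and then replace $(t,\Lambda)$ by $(t/4,3\Lambda)$. The hypotheses still hold, and now

$$s_{il}:=1-u_i\cdot y_l\ge t\,(1+\|y_l\|/\|y_i\|)\qquad(l\ne i). \tag{7}$$

Define the cones

$$F_i=\{w:w\cdot y_i\ge w\cdot y_l\ \ \forall l\},\qquad G_i=\{z:u_i\cdot z\ge u_l\cdot z\ \ \forall l\}.$$

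Each of these two families has disjoint interiors. We will prove

$$\operatorname{vol}(F_i\cap\mathbb B)\operatorname{vol}(G_i\cap\mathbb B)\gtrsim t^{k-1}\Lambda^{-k}. \tag{8}$$

Taking square roots, summing over $i$ and applying the Cauchy–Schwarz inequality then gives (a).

Let $Q$ be the convex hull of the ball $(\|y_i\|/\Lambda)\mathbb B$ and the points $(y_l-y_i)/s_{il}$, $l\ne i$. Let $\bar Q$ be its orthogonal projection onto $y_i^\perp$, and let $\bar Q^\circ$ be the polar within that hyperplane.

If $w\in\bar Q^\circ$, then $\|w\|\le\Lambda/\|y_i\|$ and $w\cdot y_l\le s_{il}$. Hence $(u_i+w)\cdot y_l\le1=(u_i+w)\cdot y_i$. The pyramid with apex $0$ and base $u_i+\bar Q^\circ$ therefore lies in $F_i\cap(2\Lambda/\|y_i\|)\mathbb B$. Its height is $1/\|y_i\|$, so

$$\operatorname{vol}(F_i\cap\mathbb B)\gtrsim\Lambda^{-k}\|y_i\|^{k-1}\operatorname{vol}_{k-1}(\bar Q^\circ). \tag{9}$$

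Next, every $q\in Q$ satisfies

$$t\|q\|\le\|y_i\|,\qquad u_i\cdot q\ge-1,\qquad u_j\cdot(y_i+tq)\le1\quad(j\ne i).$$

It suffices to check these on the generators of $Q$. The first two follow from (7) and the bound on $\|u_i\|$. For the third, if $q=(y_l-y_i)/s_{il}$, then $y_i+tq$ lies on the segment $[y_i,y_l]$. If $q$ is in the ball, then $t\,u_j\cdot q\le t\|y_i\|/\|y_j\|\le s_{ji}$.

It follows that $z=y_i+tq/3$ satisfies $u_i\cdot z\ge1-t/3$ and $u_j\cdot z\le1-2t/3$ for $j\ne i$. So the convex hull of $0$ and $y_i+(t/3)Q$ lies in $G_i\cap2\|y_i\|\mathbb B$. This body projects onto $(t/3)\bar Q$ and contains the segment $[0,y_i]$. The length of its chords parallel to $y_i$ is a concave function on the projection. Its volume is therefore at least $k^{-1}\|y_i\|\operatorname{vol}_{k-1}((t/3)\bar Q)$, and

$$\operatorname{vol}(G_i\cap\mathbb B)\gtrsim t^{k-1}\|y_i\|^{1-k}\operatorname{vol}_{k-1}(\bar Q). \tag{10}$$

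Multiplying (9) and (10) and using Mahler's inequality proves (8).

(b) Let $\alpha$ range over a grid of step $8\sqrt t$ in $[L,2L]$. Let $\omega$ range over a maximal $\sqrt{8t/L}$-separated subset of the unit sphere of $\mathbb R^{k-1}$. There are $\gtrsim(L/\sqrt t)(L/t)^{(k-2)/2}$ choices, as required. Set

$$y=e^{\alpha}(\omega,\ \alpha/L),\qquad u=e^{-\alpha}\big((1+\alpha)\omega,\ -L\big).$$

Then $u\cdot y=1$ and $\|u\|\|y\|\le\sqrt{50}\,L$. For another choice $(\alpha',\omega')$, put $\varrho=e^{\alpha'-\alpha}$. We have $\|y'\|/\|y\|\le2\varrho$ and

$$1-u\cdot y'=1-\varrho+\varrho\log\varrho+\varrho(1+\alpha)(1-\omega\cdot\omega').$$

If $\alpha=\alpha'$, this is at least $4t$, and $\|y'\|=\|y\|$. Otherwise it is at least

$$(1-\sqrt\varrho)^2=(1+\varrho)\Big(1-\frac1{\cosh((\alpha'-\alpha)/2)}\Big)\ge(1+\varrho)\frac{8t}{1+8t}\ge4t(1+\varrho).$$

Both cases give (6). □

Inversion turns balls through a point into half-spaces, as in Brown (1979). This converts Theorem 3.1 into a counterpart of Stone's lemma. For $\eta>0$, put

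$$U(s)=\eta^{-k/4}s^{-(k-2)/4}+s^{-(k-1)/2}.$$

**Proposition 3.2.** *Let $\eta,s\in(0,1]$. Match each member of a finite family of points to the others by (3). For any location $z$, at most $CU(s)$ of the points located away from $z$ give weight at least $s$ to $z$.*

*Proof.* Translate $z$ to the origin. For each point $x_i$ being counted, let $c_i$ be its center in (4), and put

$$y_i=\frac{x_i}{\|x_i\|^2},\qquad h_i=\frac{v_i+2\eta\|c_i-x_i\|^2}{\|x_i\|^2}\ge s .$$

Equality holds in (4) at the origin. Hence $2c_i\cdot y_i=1+h_i$, and $2c_i\cdot y_l\le1$ for $l\ne i$.

Set $u_i=2c_i/(1+h_i)$ and $t_i=h_i/(1+h_i)\ge s/2$. Then $u_i\cdot y_i=1$, $u_i\cdot y_l\le1-t_i$, and

$$\|u_i\|\|y_i\|\le\frac{2+\sqrt{2h_i/\eta}}{1+h_i}\le2+\sqrt{2t_i/\eta}.$$

Apply Theorem 3.1(a) with $\Lambda=2+2\sqrt{t/\eta}$. At most $CU(t)$ indices have $t_i\in[t,2t)$. Summing over $t=2^js/2$, $j\ge0$, gives the result, since $k\ge3$. □

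The next construction attains the first term of $U$.

**Lemma 3.2.** *Let $t\in(0,1/8]$ and $0\le\eta\le t/64$. There are distinct points $0,z_i,x_i$, $i\in I$, and a ball $D$ containing them, with the following properties.*

*(i) $|I|\gtrsim\eta^{-k/4}t^{-(k-2)/4}$. If $\eta=0$, then $|I|$ can be taken arbitrarily large.*

*(ii) Suppose that all control locations in $D$ are among these points, that they include $0$ and $z_i$, and that they exclude $x_i$. Then $x_i$ gives weight exactly $t$ to the location $0$.*

*Proof.* Use Theorem 3.1(b) with $L=\sqrt{t/(64\eta)}$, or with any $L\ge1$ if $\eta=0$. Define

$$z_i=\frac{y_i}{\|y_i\|^2},\qquad c_i=\frac{u_i}2,\qquad x_i=\frac{(1-t)z_i+\eta c_i}{1+\eta}.$$

The ball $B_i=\{p:\|p\|^2\le u_i\cdot p\}$ has center $c_i$. It has $0$ and $z_i$ on its boundary and $x_i$ in its interior.

Let $l\ne i$. By (6), $z_l\notin B_i$. Writing $H=\|y_l\|/\|y_i\|$, we also have

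$$(1+\eta)\|y_l\|^2\,u_i\cdot x_l\le(1-t)\big(1-2t(1+H)\big)+32\eta L^2H\le(1-t)(1-2t),$$

$$(1+\eta)\|y_l\|^2\|x_l\|^2\ge\frac{(1-t)^2+(1-t)\eta}{1+\eta}\ge(1-t)^2 .$$

Thus $x_l\notin B_i$. Take $D$ to contain all the $B_i$. In (ii), the control locations nearest to $c_i$ are then exactly $0$ and $z_i$.

The weights $(t,1-t)$ on these two locations have $b=\eta(x_i-c_i)$. For $\eta>0$, they are optimal by the criterion of §2.2. Any other minimizer has the same $b$ and the same center, and hence the same weights on locations.

For $\eta=0$, they achieve $b=0$. Subject to $b=0$ we have $v=\sum_j\lambda_j\|X_j-c_i\|^2-\|x_i-c_i\|^2$, which gives the same conclusion. □

## 4 Large sample properties of the penalized estimator

Let $\mathcal C$ denote the control sample, including its outcomes. For any separate rule, the $\xi_i$ are independent and identically distributed given $\mathcal C$. With $\epsilon_j=Y_j-\mu_0(X_j)$,

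$$\mathbb E(\xi_N\mid\mathcal C)-\tau=-\int\beta\,dP_1-\sum_{j\le n}\epsilon_j\int\lambda_j\,dP_1 .$$

Therefore

$$\mathbb E(\widehat\tau-\tau)^2=\mathbb E\Big(\int\beta\,dP_1\Big)^2+\mathbb E\sum_{j\le n}\sigma_0^2(X_j)\Big(\int\lambda_j\,dP_1\Big)^2+\frac{\mathbb E\operatorname{Var}(\xi_N\mid\mathcal C)}{N_1}. \tag{11}$$

The last numerator is bounded under Assumption 3, and is at least 1 when $\sigma_1^2\equiv1$. We study the other two terms in turn.

### 4.1 The order of the bias

**Proposition 4.1.** *Under Assumptions 1–3, for $\eta\in(0,1]$,*

$$\mathbb E\Big(\int\beta\,dP_1\Big)^2\lesssim a^2+n^{-4/k}+\zeta^\gamma .$$

*Proof.* We have $\|b\|\le2$ and $v\le4$. By (2) and Minkowski's inequality, the square root of the left side is at most

$$4\kappa\int_0^1\big(\|p_t\|_{L^2}+\|q_t\|_{L^2}\big)\,dt .$$

Considering $t\ge\eta$ and $t<\eta$ separately shows that $(\eta t)^{-(k-1)/4}\le U(t)$. By Proposition 3.1, the integrand is thus at most a constant times

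$$\min\{1,(a/t)^k\}+\min\{1,t^{-k/2}/n\}+\min\{1,\zeta t^{-(k-2)/4}\}.$$

The first two terms integrate to $O(a)$ and $O(n^{-2/k})$. The third integrates to $O(\zeta^{4/(k-2)})$ if $k\ge7$. If $k\le6$, it integrates to $O(\zeta^{1/2})$, by $\min\{1,z\}\le\sqrt z$. Both are $O(\zeta^{\gamma/2})$. □

**Proposition 4.2.** *Let $\mathcal B=\sup|\mathbb E\widehat\tau-\tau|$ under Assumptions 1–3. Every separate rule has $\mathcal B\gtrsim n^{-2/k}$. The penalized rule with $\eta\in(0,1]$ also has $\mathcal B\gtrsim a$.*

*Proof.* Take $\mu_1=0$, and let $\mu_0$ be a coordinate function or $\|x\|^2/2$. Put $f(x)=\mathbb E\beta(x)$, $s=\operatorname{sign}f$, $\bar s=\int s\,dP_0$ and $\delta=(1-1/\kappa)/2$. The measure $P_1=(1+\delta(s-\bar s))P_0$ is a probability whose density with respect to $P_0$ lies in $[1/\kappa,\kappa]$. Moreover,

$$\delta\int|f|\,dP_0=\int f\,dP_1-(1-\delta\bar s)\int f\,dP_0\le3\mathcal B .$$

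For our choices of $\mu_0$, $\beta$ is a coordinate of $b$ or equals $x\cdot b+v/2$. So, for every $P_0$,

$$\mathcal B\gtrsim\int\big(\|\mathbb Eb(x)\|+\mathbb Ev(x)\big)\,dP_0(x). \tag{12}$$

Let $P_0$ be uniform on $\mathbb B$. With probability at least $1/2$, no control is within $(2n)^{-1/k}$ of $x$. On that event $v\ge(2n)^{-2/k}$, which proves the first claim.

For the second claim, we may now assume that $n$ is large and $a\ge n^{-2/k}$. The latter means $\eta\ge n^{-2/(k+1)}$.

For $r\le1/10$, take a maximal $5r$-separated set of centers $o$ in $\frac12\mathbb B$ and a maximal $\sqrt{2\eta}$-separated set of unit vectors $u$. Each pair $(o,u)$ gives an *outer* point $o+ru$ and an *inner* point $o+(1-\eta)ru$. There are at least $c_0r^{-k}\eta^{-(k-1)/2}$ pairs.

Let $A$ be a large constant and $m=\lfloor n/A\rfloor$. Define $r$ by $c_0r^{-k}\eta^{-(k-1)/2}=m$, and keep $m$ pairs. Then $\eta r\gtrsim a$. Also $r\lesssim A^{1/k}n^{-2/(k(k+1))}$, so $r\le1/10$ for large $n$. Give each outer point mass $1/(2n)$, and divide the remaining mass equally among the inner points.

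Fix an outer point $x=o+ru$. If it occurs among the controls, then $b(x)=0$. Suppose that it is absent and its inner point is present. Every other atom $y$ of the same cluster satisfies $u\cdot(y-x)\le-\eta r$. Atoms of other clusters are at distance at least $3r$ from $x$. The inner point is therefore a nearest control to $x+ru$, and the criterion of §2.2 gives $b(x)=-\eta ru$.

The inner point is absent with probability at most $e^{-A/2}$. For large $A$, the case just described thus has probability at least $1/4$. Draw $X\sim P_0$, and let $E$ be the event that $X$ is an outer point whose inner point is absent. Then

$$\int\|\mathbb Eb\|\,dP_0\ge\frac m{2n}\cdot\frac{\eta r}4-\mathbb E\big(\|b(X)\|\mathbb 1_E\big).$$

Since $a\ge n^{-2/k}$, Proposition 3.1 implies $\mathbb P(\|b(X)\|\ge t)\lesssim(a/t)^{3/2}$ for all $t>0$. Consequently,

$$\mathbb E\big(\|b(X)\|\mathbb 1_E\big)\lesssim\int_0^\infty\min\{e^{-A/2},(a/t)^{3/2}\}\,dt\lesssim a\,e^{-A/6}.$$

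Thus $\int\|\mathbb Eb\|\,dP_0\ge a(c_1/A-Ce^{-A/6})$, with $c_1$ and $C$ independent of $A$. Choose $A$ large and apply (12). □

### 4.2 Variance, risk and normality

Let $\mathcal V=\sup_{P_0}\mathbb E\sum_j(\int\lambda_j\,dP_0)^2$. The supremum of the middle term of (11) lies between $\mathcal V$ and $\kappa^2\mathcal V$. Every separate rule has $\mathcal V\ge1/n$, because the integrals sum to one.

**Proposition 4.3.** *For the penalized rule with $\eta\in[0,1]$,*

$$\mathcal V+n^{-4/k}\asymp\zeta^\gamma+n^{-4/k}.$$

*Proof.* *Upper bound.* Since $\mathcal V\le1$, we may assume $\eta>0$. Take $n+2$ independent draws $x_i$ from $P_0$. For $i\ne i'$, use the other $n$ points as controls. Let $\lambda_z^{ii'}$ be the weight that $x_i$ then gives to the location $z$, and let $m_z^{ii'}$ be the number of controls at $z$. By exchangeability and symmetry,

$$\mathbb E\sum_j\Big(\int\lambda_j\,dP_0\Big)^2\le\frac2{n^2}\,\mathbb E\sum_i\sum_{i'\ne i}\sum_z\frac{\lambda_z^{ii'}\lambda_z^{i'i}}{m_z^{ii'}}\,\mathbb 1\{\lambda_z^{i'i}\ge\lambda_z^{ii'}\}. \tag{13}$$

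Fix $i$, and let $\lambda^*$ be the solution for $x_i$ against all the other $n+1$ points. By (T1) and (T2), $\lambda^{ii'}=\lambda^*$ for all but at most $k+2$ indices $i'$. Each exceptional index contributes at most 1.

For the remaining indices, fix one of the at most $k+2$ locations $z$ with $t=\lambda_z^*>0$. If some $i'$ are located at $z$, there are $m_z^{ii'}+1$ of them, and together they contribute at most 2. To the others we apply Proposition 3.2, for the family with $i$ deleted. They contribute at most

$$\sum_{j\ge0:\ s=2^jt\le1}2ts\min\{n+1,CU(s)\}\ \lesssim\ \sup_{0<s\le1}s^2\min\{n,U(s)\},$$

because $ts=2^{-j}s^2$. This supremum is at least 1, so it absorbs the bounded contributions. Now (13) gives

$$\mathcal V\lesssim\sup_{0<s\le1}s^2\min\{1,U(s)/n\}\lesssim\zeta^\gamma+n^{-\min\{1,\,4/(k-1)\}}.$$

The last step applies $\min\{1,z\}\le z^\theta$ to the two terms of $U$, with $\theta=\gamma$ and $\theta=\min\{1,4/(k-1)\}$. The final term is at most $\zeta^\gamma+n^{-4/k}$.

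*Lower bound.* Set $T=1$ if $k\le10$ and $T=\zeta^{4/(k-2)}$ otherwise. Put $t=T/8$.

Suppose first that $\eta>t/64$. If $k\le10$, then $\zeta\lesssim1/n\le\mathcal V$. If $k>10$, then $T^{(k-2)/4}=\zeta\lesssim T^{-k/4}/n$, so $\zeta^\gamma=T^2\lesssim n^{-4/(k-1)}$. The claim holds in both cases.

Suppose now that $\eta\le t/64$. Take the configuration of Lemma 3.2 and keep $m=\min\{n,|I|\}$ pairs. Then

$$m/n\gtrsim\min\{1,\zeta t^{-(k-2)/4}\}.$$

Place $\lfloor n/m\rfloor$ scaled copies in $\mathbb B$, with disjoint balls $D$. Give each of their at most $3n$ points mass $1/(3n)$. Put any remaining mass at a point outside these balls.

Fix a copy and an index $i$. The probability that its origin and $z_i$ each occur exactly once, while $x_i$ is absent, is

$$\frac{n(n-1)}{9n^2}\Big(1-\frac1n\Big)^{n-2}\ge\frac1{18e}.$$

Let $Z=\int\lambda_j\,dP_0$ if $j$ is the only control at the origin of the copy, and let $Z=0$ if there is no such $j$. Lemma 3.2 gives $\mathbb EZ\gtrsim tm/n$. Summing $\mathbb EZ^2\ge(\mathbb EZ)^2$ over the copies, we obtain $\mathcal V\gtrsim t^2m/n\gtrsim\zeta^\gamma$. □

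**Theorem 4.1.** *Under Assumptions 1–3, for $k\ge3$, $n\ge2$, $N_1\ge1$ and every nonrandom $\eta\in[0,1]$,*

$$R(\eta)\asymp N_1^{-1}+a^2+n^{-4/k}+\zeta^\gamma,$$

*which is (1). Moreover, every separate rule has worst-case risk $\gtrsim N_1^{-1}+n^{-1}+n^{-4/k}$.*

*Proof.* For $\eta>0$, the upper bound follows from (11) and Propositions 4.1 and 4.3. For $\eta=0$, it holds because all terms of (11) are bounded and $\zeta=1$.

The worst-case risk of any separate rule is at least each of $1/N_1$, $\mathcal B^2$ and $\mathcal V$. Propositions 4.2 and 4.3, with $\mathcal V\ge1/n$, give both lower bounds. □

**Corollary 4.1.** *Under the same assumptions, $\inf_{\eta\in[0,1]}R(\eta)\asymp N_1^{-1}+n^{-2\rho_k}$. This order is attained by*

$$\eta^*=\begin{cases}n^{-4(k-2)/(k+2)^2},&3\le k\le7,\\[2pt] n^{-2/(k+1)},&k\ge8.\end{cases}$$

*Proof.* The quantity $a^2$ increases with $\eta$, and $\zeta$ is nonincreasing. They meet at $\eta=n^{-4(k-2)/(k+2)^2}$, where both equal $n^{-(6k+4)/(k+2)^2}$. This exceeds $n^{-4/k}$ exactly when $k^2-6k-8<0$, that is, when $k\le7$. In those dimensions $\gamma=1$, which settles the first case.

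For $k\ge8$, the stated penalty gives $a^2=n^{-4/k}$ and $\zeta=n^{-(k+2)/(2k+2)}\le n^{-1/2}$. Since $\gamma\ge8/k$, we have $\zeta^\gamma\le n^{-4/k}$. □

**Corollary 4.2.** *Suppose Assumptions 1–3 hold and $N_1\to\infty$. Let*

$$r_k=\max\Big\{\frac k4,\ \frac{(k+2)^2}{6k+4}\Big\}.$$

*(a) Some nonrandom sequence of penalties in $[0,1]$ has $R(\eta)=O(1/N_1)$ if and only if $N_1^{r_k}=O(N_0)$.*

*(b) Suppose also that $N_1^{r_k}=o(N_0)$, that the conditional fourth central moments of the outcomes are uniformly bounded, and that $\sigma_1^2$ is uniformly bounded away from zero. Use the penalty $\eta^*$, and let $\widehat s^{\,2}$ be the sample variance of the $\xi_i$. Then, along every sequence of such distributions,*

$$\sqrt{N_1}\,(\widehat\tau_{\eta^*}-\tau)/\widehat s\ \xrightarrow{\ \mathbb D\ }\ \mathcal N(0,1).$$

*Proof.* Part (a) follows from Corollary 4.1, because $r_k=1/(2\rho_k)$.

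In (b), the first two terms of (11) are $o(1/N_1)$. Hence $\sqrt{N_1}\,(\mathbb E(\xi_N\mid\mathcal C)-\tau)\to0$ in probability. Given $\mathcal C$, the variance of $\xi_N$ is bounded away from zero. Its conditional fourth central moment has bounded expectation, by Jensen's inequality, and so is $O_p(1)$. The Berry–Esseen theorem gives conditional asymptotic normality. Chebyshev's inequality gives $\widehat s^{\,2}/\operatorname{Var}(\xi_N\mid\mathcal C)\to1$ in probability. □

**Remark 4.1.** Formula (1) also holds for the average effect under the mixture $(N_0P_0+N_1P_1)/N$, estimated by matching in both directions. Here we require $N_0\asymp N_1$, two-sided overlap $\kappa^{-1}P_0\le P_1\le\kappa P_0$, and the smoothness of Assumption 3 for both $\mu_w$. The estimator is a convex combination of two estimators covered by Theorem 4.1, which gives the upper bound. For the lower bound, use the same examples with $Y(1)\equiv0$. They satisfy two-sided overlap. The bias is multiplied by $N_1/N$, and the coefficient of each control outcome by at least that factor.

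### 4.3 Limiting the use of each control

The loss for $3\le k\le7$ comes from heavy use of a few controls. It can be removed while keeping convex weights. Put $\ell=\max\{1,8\kappa N_1/n\}$, and choose weights $\lambda^i\in\Delta_n$ for all treated units jointly:

$$\min\ \sum_{i>n}\big(\|b_i\|+v_i\big)\quad\text{subject to}\quad K(j):=\sum_{i>n}\lambda_j^i\le\ell\quad(j\le n). \tag{14}$$

This is a convex program, and uniform weights are feasible.

We use a theorem of Bronshtein (1976). For $0<s\le1$, the convex functions on $[-1,1]^k$ with given bounds on their values and Lipschitz constants admit a uniform $s$-net of size at most $\exp(Cs^{-k/2})$. The use of convex dual potentials for barycentric costs follows Gozlan et al. (2017).

**Theorem 4.2.** *Under Assumptions 1–3, the estimator based on any measurable solution of (14) has worst-case risk $\lesssim N_1^{-1}+n^{-1}+n^{-4/k}$.*

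*Proof.* Let $J_m$ be the value of (14) for $m$ independent draws from $P_1$, with the same $\ell$. Since $\sum_jK(j)^2\le\ell N_1$, inequality (2) bounds the risk by

$$C\ell/N_1+C\,\mathbb E(J_{N_1}/N_1)^2.$$

Set $m=\lfloor\ell n/(8\kappa)\rfloor\ge N_1$. Restrict a solution for $m$ units to a uniformly random subset of size $N_1$. The restriction is feasible and each unit has cost at most 6, so

$$\mathbb E(J_{N_1}/N_1)^2\le\mathbb E(J_m/m)^2+36/N_1.$$

It remains to prove $\|J_m\|_{L^2}\lesssim mn^{-2/k}$.

For multipliers $p\in\mathbb R_+^n$, define

$$\phi_p(x)=\min_{\lambda\in\Delta_n}\Big\{3\Big\|\sum_j\lambda_jX_j-x\Big\|+\sum_j\lambda_j(\|X_j\|^2+p_j)\Big\},\qquad g_p=\phi_p-\|\cdot\|^2 .$$

The function $\phi_p$ is convex and 3-Lipschitz, and $g_p(X_j)\le p_j$. The identity $v=\sum_j\lambda_j\|X_j\|^2-\|x\|^2-2x\cdot b$ shows that $\min_\lambda(\|b\|+v+\lambda\cdot p)\le g_p(x)$ on $\mathbb B$. Denote the $m$ draws by $X_i'$. The minimax theorem gives

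$$J_m\le\sup_g\Big\{\sum_{i\le m}g_+(X_i')-\ell\sum_{j\le n}g_+(X_j)\Big\}, \tag{15}$$

where $g=\phi-\|\cdot\|^2$ and $\phi$ ranges over convex 1-Lipschitz functions multiplied by 3.

For $s\in(0,1]$, there is a nonrandom family $\mathcal A_s$ of subsets of $\mathbb B$, containing $\emptyset$, with $\log|\mathcal A_s|\lesssim s^{-k/2}$ and the following property. For every such $g$ and every $t\in g(\mathbb B)$, some $A\in\mathcal A_s$ satisfies

$$\{g>t\}\subset A\subset\{g>t-s\}.$$

Indeed, $\phi-t$ is uniformly bounded on the cube. Approximate it within $s/2$ by a member $\psi$ of Bronshtein's net, and take $A=\{\psi-\|\cdot\|^2>-s/2\}$.

Let $M_1(A)$ and $M_0(A)$ count the draws $X_i'$ and the controls in $A$. Put

$$D_s=\max_{A\in\mathcal A_s}\{M_1(A)-\ell M_0(A)/2\}\ge0.$$

Since $\ell\ge1$, each $A$ satisfies

$$\mathbb E\,e^{M_1(A)/\ell-M_0(A)/2}\le\exp\Big\{nP_0(A)\Big(\frac{e-1}8-1+e^{-1/2}\Big)\Big\}\le1 .$$

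Hence $\mathbb Ee^{D_s/\ell}\le|\mathcal A_s|$, and $\|D_s\|_{L^2}\lesssim\ell s^{-k/2}$.

For $t>0$, let $s(t)$ be the largest power of 2 not exceeding $\min\{t,1\}/2$. Then

$$M_1\{g>t\}\le\frac\ell2M_0\{g>t/2\}+D_{s(t)}\,\mathbb 1\{t\in g(\mathbb B)\}.$$

For $t$ below the range of $g$, this uses $m\le\ell n/2$. The range of $g$ has length at most 7. Integrating over $t\ge t_0=n^{-2/k}$ and using (15), we obtain

$$J_m\le mt_0+\int_{t_0}^1D_{s(t)}\,dt+7D_{1/2}.$$

Therefore $\|J_m\|_{L^2}\lesssim mt_0+\ell t_0^{1-k/2}=(m+\ell n)t_0\lesssim mt_0$. □
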